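# The Smallest Cell Cut Out by a Given Number of Hyperplanes in a Gaussian Spherical Tessellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $x\in S^{d-1}$ and draw $M$ Gaussian hyperplanes through the origin. Lybrand, Ma and Saab showed that $O(d\log d\log M)$ of them confine $x$ to a cell of radius $O(d\log d\log M/M)$. For every $k$, we determine up to absolute constants the smallest radius that $k$ of the hyperplanes can achieve, with exponentially small failure probability. The radius $\Theta(d/M)$ of the full cell is attained by $(1+\varepsilon)d$ hyperplanes, with a constant of the sharp order $\varepsilon^{-1}\sqrt{\log(e/\varepsilon)}$. For exactly $d$ hyperplanes, the fewest that can confine a point, the optimal radius has order $\min\{1,d^{7/4}/M\}$. The upper bounds hold for all cells at once at the cost of a factor $\log(eM/d)$.

## I. Introduction

Take $M\ge d$ hyperplanes through the origin of $\mathbb R^d$ in general position. By Schläfli's formula, they divide the unit sphere into

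$$2\sum_{i=0}^{d-1}\binom{M-1}{i}\le 2\Big(\frac{eM}{d-1}\Big)^{d-1}\tag{1}$$

cells. Cover and Efron [1] computed the average number of faces of a cell, which is $O(d)$. A short list of hyperplanes should therefore locate a point almost as well as the whole arrangement. How short can the list be, and how much accuracy is lost as it shrinks?

Lybrand, Ma and Saab [2] studied this question for Gaussian normal vectors. They found a list of order $d\log d\log M$ hyperplanes whose cell around $x$ has radius $O(d\log d\log M/M)$, first for fixed $x$ and then for all $x$. In the other direction, fewer than $d$ hyperplanes always leave a cell of radius at least $\sqrt2$.

We find the optimal radius for every list length from $d$ upward. Our lower bound applies to all lists, however they are selected. We treat a fixed point first and then extend the upper bound to the whole sphere.

## II. Background and connections

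In frame quantization, the radius of a cell is the worst error of consistent reconstruction from one-bit measurements. Goyal, Vetterli and Thao [3] showed that the error cannot decay faster than $1/M$. With all $M$ Gaussian measurements, it is $O(d\log M/M)$ uniformly in $x$ [4], and Vapnik–Chervonenkis theory gives $O(d\log(eM/d)/M)$ [5].

In binary classification, the cell is the version space of a linear separator. Balcan and Long [6] proved that the full cell of a fixed point has radius $O(d/M)$. Their margin-based algorithm reaches this accuracy with roughly $d\log(M/d)$ of the labels. When the selector knows $x$, a standard VC argument shows that the $Cd$ nearest hyperplanes suffice for a large constant $C$. We do not regard that case as new. Our contribution is the range from $d$ to $Cd$ hyperplanes, where we know of no earlier sharp bounds. Subsets that reproduce the version space exactly are studied in [7].

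Selecting a few half-spaces with a small intersection is also the subject of quantitative Helly and Steinitz theorems [8], [9]. These apply to arbitrary families, and with $O(d)$ half-spaces they must lose a factor of order at least $\sqrt d$. Forstater and Strohmer [10] estimate the inradius of the convex hull of an entire normalized Gaussian frame. The polar form of our problem asks instead for the best subset of a given size.

The logarithmic factor in our answer is the Gelfand width of the $\ell_1$ ball, determined by Garnaev and Gluskin [11] after work of Kashin. In the upper bound we obtain it by Gordon's escape argument [12]. The passage to all cells uses the sample compression idea of Littlestone and Warmuth [13].

## III. Notation

Throughout, $M\ge d\ge2$ and $n=d-1$. The letters $c,C$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. A Gaussian vector or matrix has independent $N(0,1)$ entries. Inequalities between vectors are coordinatewise, and $\mathbf 1_I$ is the indicator vector of $I$.

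We write $P_U$ for the orthogonal projection onto a subspace $U$, $A_U$ for the compression of $A$ to $U$, $A_J$ for the principal submatrix on an index set $J$, and $A^+$ for the pseudoinverse. The norm $\|\cdot\|$ is Euclidean. For a set $X$, put $\operatorname{rad}X=\sup_{z\in X}\|z\|$ and $\omega(X)=\mathbb E\sup_{z\in X}\langle\gamma,z\rangle$, where $\gamma$ is Gaussian.

Let $g^{(1)},\dots,g^{(M)}\in\mathbb R^d$ be independent Gaussian vectors. For $x\in S^{d-1}$ on none of their hyperplanes, $S\subset[M]$ and an integer $\ell\ge1$, define

$$\varrho(x,S)=\sup\{\|x-y\|:\ y\in S^{d-1},\ \operatorname{sign}\langle g^{(i)},y\rangle=\operatorname{sign}\langle g^{(i)},x\rangle\text{ for all }i\in S\},$$

$$\varrho_\ell(x)=\min\{\varrho(x,S):\ |S|\le d-1+\ell\}.$$

For fixed $x$, set $t_i=|\langle g^{(i)},x\rangle|$ and $a_i=-\operatorname{sign}(\langle g^{(i)},x\rangle)P_{x^\perp}g^{(i)}$. The $a_i$ are independent Gaussian vectors in $x^\perp\cong\mathbb R^n$, independent of the $t_i$. Let

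$$\mathcal K_S=\{z\in x^\perp:\langle a_i,z\rangle\le t_i\text{ for all }i\in S\}.$$

The radial projection of $x+\mathcal K_S$ is the part of the closed cell in the open hemisphere around $x$. It is the whole closed cell when $\mathcal K_S$ is bounded. Hence

$$c\min\{1,\operatorname{rad}\mathcal K_S\}\le\varrho(x,S)\le\operatorname{rad}\mathcal K_S.\tag{2}$$

We use the following published results.

**(F1) Gaussian concentration** [14], [15]. A 1-Lipschitz function of a Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same bound holds for the probability of lying at distance more than $t$ from a set of measure at least $1/2$. The singular values of an $N\times j$ Gaussian matrix, $j\le N$, lie within $\sqrt j+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. If $X_1,\dots,X_N$ have radius at most $R$, then $\omega(\bigcup X_i)\le\max_i\omega(X_i)+R\sqrt{2\log N}$.

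**(F2) Gordon's inequality** [12]. For compact sets $X,Y$ of unit vectors and a Gaussian matrix $\Gamma$,
$$\mathbb E\min_{z\in X}\max_{y\in Y}\langle y,\Gamma z\rangle\ge\omega(Y)-\omega(X).$$

**(F3) Szarek's estimate** [16]. For $1\le j\le N/2$, the $j$th smallest singular value of an $N\times N$ Gaussian matrix lies in $[cj/\sqrt N,\,Cj/\sqrt N]$ with probability at least $1-Ce^{-cj^2}$.

**(F4) Wishart matrices** [17, Ch. 3]. Let $\mathcal W(H,\nu)$ be the law of $\sum_{i\le\nu}\gamma_i\gamma_i^T$, for independent Gaussian vectors in a space $H$ of dimension $j\le\nu$. Its density on the positive definite cone is proportional to $(\det W)^{(\nu-j-1)/2}e^{-\operatorname{tr}W/2}$. For a fixed $p$-dimensional $U\subset H$, we have $((W^{-1})_U)^{-1}\sim\mathcal W(U,\nu-j+p)$. If $G$ is $k\times n$ Gaussian with $k\ge n$, its range $E$ is uniformly distributed, and $GG^T\sim\mathcal W(E,k)$ given $E$. This last statement follows from rotation invariance, since $GG^T$ and $G^TG$ have the same nonzero eigenvalues.

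**(F5) Two-constants theorem** [18, §4.3]. For each bounded convex open $\Omega\subset\mathbb C$ containing $[0,3]$, there is $\alpha\in(0,1)$ such that every bounded holomorphic $F$ on $\Omega$ satisfies
$$|F(0)|\le\big(\max_{[2,3]}|F|\big)^{\alpha}\big(\sup_\Omega|F|\big)^{1-\alpha}.$$

## IV. Results

For $1\le\ell\le d$, define

$$\Psi(\ell)=\frac{d}{\sqrt{\ell+\sqrt d}}\;\min\Big\{1,\sqrt{\frac{\log(ed/\ell)}{\ell}}\Big\},$$

and put $\Psi(\ell)=\Psi(d)$ for $\ell>d$. Then $1/2\le\Psi\le d^{3/4}$.

**Theorem IV.1.** *Fix $x\in S^{d-1}$.*

*(i) For each $s\ge1$, with probability at least $1-2e^{-sd}$,*
$$\varrho_\ell(x)\le Cs\,\frac dM\,\Psi(\ell)\qquad\text{for all }\ell\ge1.$$

*(ii) With probability at least $1-e^{-d}$,*
$$\varrho_\ell(x)\ge c\min\Big\{1,\frac dM\,\Psi(\ell)\Big\}\qquad\text{for all }\ell\ge1.$$

Apart from truncation at $1$, the best radius obtainable from $d-1+\ell$ hyperplanes thus has the following order.

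| Range of $\ell$ | Optimal radius |
|---|---|
| $1\le\ell\le\log d$ | $d^{7/4}/M$ |
| $\log d\le\ell\le\sqrt d$ | $d^{7/4}\sqrt{\log d}\,/(M\sqrt\ell)$ |
| $\sqrt d\le\ell\le d$ | $d^2\sqrt{\log(ed/\ell)}\,/(M\ell)$ |
| $\ell\ge d$ | $d/M$ |

Taking $\ell=d$ and $s$ of order $\log d\log M$ recovers the radius in the main theorem of [2] with only $2d-1$ hyperplanes.

The exponent $7/4$ has a simple explanation. As in [2], the useful hyperplanes are those with small $t_i$. There are $e^{O(d)}$ ways to choose $d$ of them with $t_i=O(d/M)$. Raising the $p$ smallest singular values of a nearly square Gaussian matrix to the typical size of the $p$th has probability about $e^{-cp^2}$, so we can afford $p\approx\sqrt d$. The columns of the pseudoinverse then have length about $d^{-1/4}$, and the vertices of the simplex are $d\cdot d/M$ times as long.

The main difficulty is to show that such an exponentially rare simplex is present with exponentially high probability. Lemma IV.2 does this. The conditional probability that no such simplex exists, given one candidate, is nearly a sum of functions of few vectors. It vanishes when the candidate is suitable, and we carry this smallness back to typical candidates by analytic continuation. Lemma IV.3 then trims the simplex with $\ell-1$ further hyperplanes. Lemmas IV.4 and IV.5 give lower bounds for a single subset, with failure probabilities small enough for a union bound. Two auxiliary matrix lemmas are stated and proved in Section VI.

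Call a positive semidefinite $d\times d$ matrix $W$ *good* if its kernel is spanned by a unit vector $\lambda$ and

$$\lambda_i\ge\frac1{9\sqrt d},\qquad W^+_{ii}\le\frac{C_0}{\sqrt d}\qquad\text{for all }i\in[d].\tag{3}$$

**Lemma IV.2.** *There are absolute constants $C_0,q$ with the following property for large $d$. Let $a_{i,j}$, $i\in[d]$, $j\in[q]$, be independent Gaussian vectors in $\mathbb R^n$. With probability at least $1-e^{-cd}$, some transversal $(a_{i,j(i)})_{i\in[d]}$ has a good Gram matrix.*

*Proof.* Let $\mathcal B$ be the event that no transversal is good. Let $G$ have rows $a_{i,1}$, and put $W=GG^T$. By rotation invariance, $h=\mathbb P(\mathcal B\mid G)$ is a function of $W$. It takes values in $[0,1]$ and vanishes on good matrices.

Consider the Efron–Stein decomposition [19]

$$h=\sum_{J\subset[d]}h_J,\qquad h_J=\sum_{I\subset J}(-1)^{|J\setminus I|}\,\mathbb P(\mathcal B\mid a_{i,1},\,i\in I).$$

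Each $h_J$ depends only on $W_J$, and $|h_J|\le2^{|J|}$. The event $\mathcal B$ is invariant under permutations within each group $(a_{i,j})_{j\le q}$. The orthogonal decomposition of $1_{\mathcal B}$ therefore contains $q^{|J|}$ copies of $h_J$, so $\sum_Jq^{|J|}\mathbb Eh_J^2\le1$.

For a small $\eta>0$, put $h^\flat=\sum_{|J|\le\eta d}h_J$ and $\eta'=\eta\log(2e/\eta)$. Then

$$\mathbb E|h-h^\flat|\le q^{-\eta d/2},\qquad\sum_{|J|\le\eta d}\|h_J\|_\infty\le e^{\eta'd}.\tag{4}$$

By (F4), the kernel $\mathbb R\lambda$ of $W$ is uniform, and given it $W\sim\mathcal W(\lambda^\perp,d)$. Write $\mathbb E_\lambda$ for expectation under this law, and set $\operatorname{err}(\lambda)=\mathbb E_\lambda|h-h^\flat|$.

*Step 1: a fixed kernel.* We find $C_0$, $\eta_1$ and $c_1\in(0,1)$, independent of $q$, such that for $\eta\le\eta_1$,

$$\min_i\lambda_i\ge\frac1{9\sqrt d}\ \text{ and }\ \operatorname{err}(\lambda)\le e^{-2d}\quad\Longrightarrow\quad\mathbb E_\lambda h\le e^{-c_1d}.\tag{5}$$

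Fix such a $\lambda$. Put $H=\lambda^\perp$ and $u_i=P_He_i$. As an operator on $H$, the matrix $W$ has density proportional to $e^{-\operatorname{tr}W/2}$.

Choose an independent uniform subspace $E\subset H$ of dimension $j=\lceil n/2\rceil$. With respect to $H=E^\perp\oplus E$, write

$$W=\begin{pmatrix}A&AX\\X^TA&X^TAX+\Sigma\end{pmatrix}=LAL^T+\Sigma,\qquad L=\begin{pmatrix}\mathrm{Id}\\X^T\end{pmatrix},$$

where $\Sigma$ is extended by zero on $E^\perp$. This change of variables has Jacobian $(\det A)^j$. Given $\mathcal D=(E,X,\Sigma)$, the density of $A$ is thus proportional to $(\det A)^je^{-\operatorname{tr}(LAL^T)/2}$. Equivalently,

$$W-\Sigma\sim\mathcal W(\operatorname{ran}L,\nu)\ \text{ given }\mathcal D,\qquad\nu=n+j+1.\tag{6}$$

By rotation invariance, $\operatorname{ran}L=WE^\perp$ is a uniform subspace of $H$ of dimension $\lfloor n/2\rfloor$. Let $\Pi$ be the projection onto it. The matrix $W_0=n\Pi+\Sigma$ is positive definite on $H$ and depends only on $\mathcal D$. Since $(\sqrt{3/2}\pm\sqrt{1/2})^2\in(1/5,5)$, (F1) gives

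$$W_0/5\preceq W\preceq5W_0\tag{7}$$

with probability at least $1-e^{-cd}$.

Let $\varepsilon\le1/20$ be a small constant. Until it is fixed, $c$ and $C$ do not depend on $\varepsilon$ or $\eta$. Apply Lemma VI.1 with $p=\lceil\varepsilon\sqrt d\rceil$, and put
$$T=T(W_0),\qquad \Delta=\Delta_T,\qquad \mathcal E=\{|T|<p\}.$$
These are functions of $\mathcal D$. For large $d$, that lemma and (7) give $\mathbb P(\mathcal E^c)\le e^{-c\varepsilon^2d}$. On $\mathcal E$ we have $\operatorname{tr}\Delta\le2\varepsilon^2d$. Define

$$F(\theta)=\mathbb E_\lambda\big[1_{\mathcal E}\,h^\flat(W+\theta\Delta)\big],\qquad0\le\theta\le3.$$

For deterministic $T$, the density of $W+\theta\Delta_T$ is at most $e^{\theta\operatorname{tr}\Delta_T/2}$ times that of $W$. Summing over the at most $d^p$ possible sets $T$ yields

$$\big|F(\theta)-\mathbb E_\lambda[1_{\mathcal E}\,h(W+\theta\Delta)]\big|\le d^pe^{3\varepsilon^2d}\operatorname{err}(\lambda)\le e^{-d}.\tag{8}$$

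If $\theta\ge2$ and (7) holds, then $W+\theta\Delta\succeq(W_0+\Delta)/5$. By Lemma VI.1(a), this matrix is good with $C_0=10/(\kappa\varepsilon)$. Hence $|F|\le e^{-cd}$ on $[2,3]$.

We next approximate $F$ by a holomorphic function. Fix $|J|\le\eta d$ and let $U=\operatorname{span}\{u_i:i\in J\}$, so that $h_J$ depends only on $W_U$. For small $\eta$, the event $\mathcal E_J=\{\Pi_U\succeq\mathrm{Id}/10\}$ has probability at least $1-e^{-cd}$. To see this, realize $\operatorname{ran}L$ as the range of an $n\times\lfloor n/2\rfloor$ Gaussian matrix $\Gamma$, and apply (F1) to $\|\Pi u\|\ge\|\Gamma^Tu\|/\|\Gamma\|_{\mathrm{op}}$ for $u\in U$.

Condition on $\mathcal D$ in $\mathcal E\cap\mathcal E_J$. By (6),

$$(W+\theta\Delta)_U=\Sigma_U+\Pi_U^{1/2}(Z+\theta\Delta')\Pi_U^{1/2},\qquad Z\sim\mathcal W(U,\nu),$$

where $\Delta'=\Pi_U^{-1/2}\Delta_U\Pi_U^{-1/2}$ has trace at most $20\varepsilon^2d$. By (F1), $Z+\theta\Delta'\succeq d\,\mathrm{Id}$ for all $\theta\ge0$ with probability at least $1-e^{-cd}$. At a point $Y\succeq d\,\mathrm{Id}$, the density of $Z+\theta\Delta'$ equals that of $Z$ multiplied by

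$$\det(\mathrm{Id}-\theta Y^{-1}\Delta')^{(\nu-\dim U-1)/2}\,e^{\theta\operatorname{tr}\Delta'/2}.$$

The eigenvalues of $Y^{-1}\Delta'$ are nonnegative and sum to at most $20\varepsilon^2$. This factor is therefore holomorphic for $|\theta|<4$, with modulus at most $e^{C\varepsilon^2d}$.

Restrict the $J$th term of $F$ to $\mathcal E_J$ and to $Y\succeq d\,\mathrm{Id}$, and sum over $J$. By (4), we obtain a holomorphic $\widetilde F$ with

$$|\widetilde F|\le e^{(\eta'+C\varepsilon^2)d}\ \text{ for }|\theta|<4,\qquad|F-\widetilde F|\le2e^{(\eta'-c)d}\ \text{ on }[0,3].$$

If $\varepsilon$ and $\eta_1$ are small enough, (F5) gives $|\widetilde F(0)|\le e^{-cd}$, and hence $|F(0)|\le e^{-cd}$. Fix these constants. By (8), $\mathbb E_\lambda h\le\mathbb P(\mathcal E^c)+|F(0)|+e^{-d}$, which proves (5).

*Step 2: moving the kernel.* Let $\zeta\in\mathbb R^d$ be Gaussian. Put $v_i=|\zeta_i|+1$ and $\xi=\zeta+\theta v$, and for real $\theta$ let $\lambda(\theta)=\xi/\|\xi\|$. For a small $\delta>0$, let $\mathcal F$ be the event

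$$d/2\le\|\zeta\|^2\le2d,\qquad\langle\zeta,v\rangle\ge-d/24,\qquad\max_{|J|\le\eta d}\|\zeta_J\|^2\le\delta d.$$

Take $\eta\le\eta_1$ with $\eta'\le\delta/8$. Bernstein's inequality and the identity $\mathbb Ee^{\|\zeta_J\|^2/4}=2^{|J|/2}$ give $\mathbb P(\mathcal F^c)\le e^{-c\delta d}$.

On $\mathcal F$, we have $d/4\le\|\xi\|^2\le81d$ for $\theta\in[0,3]$. The polynomial $\xi^T\xi$ has coefficients of size $O(d)$. Consequently, on a fixed convex complex neighborhood $\Omega$ of $[0,3]$, we have $|\xi^T\xi|\ge d/8$ and $\|\xi_J\|^2\le C\delta d$ for $|J|\le\eta d$.

Set $\Phi(\theta)=\mathbb E[1_{\mathcal F}\,\mathbb E_{\lambda(\theta)}h^\flat]$. Under $\mathbb E_{\lambda(\theta)}$, the matrix $W_J$ is a sum of $d$ independent terms $yy^T$ with $y\sim N(0,\mathrm{Id}-\lambda_J\lambda_J^T)$. Relative to standard Gaussian measure, $y$ has density

$$(1-b)^{-1/2}\exp\Big(-\frac{(\xi_J^Ty)^2}{2(1-b)\,\xi^T\xi}\Big),\qquad b=\frac{\xi_J^T\xi_J}{\xi^T\xi}.$$

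On $\Omega$ we have $|b|\le C\delta$, and the exponent is bounded in modulus by a nonnegative quadratic form in $y$ of trace at most $C\delta$. For small $\delta$, the density is thus holomorphic in $\theta$ and has $L^1$ norm at most $e^{C\delta}$. By (4), $\Phi$ extends holomorphically to $\Omega$, with $|\Phi|\le e^{C\delta d}$.

Now let $\theta\in[2,3]$. Then $\xi_i\ge1$, so on $\mathcal F$ the vector $\lambda(\theta)$ satisfies the first condition in (5). The coordinates $\xi_i$ are independent and have densities at most $1$. On the ball of radius $9\sqrt d$, the law of $\xi$ is therefore at most $e^{42d}$ times Gaussian measure. For $q$ large in terms of $\eta$, (4) gives

$$\mathbb E[1_{\mathcal F}\operatorname{err}(\lambda(\theta))]\le e^{42d}q^{-\eta d/2}\le e^{-4d}.$$

By (5), $|\mathbb E_{\lambda(\theta)}h^\flat|\le e^{-c_1d}+2e^{2d}\operatorname{err}(\lambda(\theta))$ on $\mathcal F$. Thus $|\Phi|\le3e^{-c_1d}$ on $[2,3]$.

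Choose $\delta$ small in terms of $c_1$, then $\eta$, and then $q$. By (F5), $|\Phi(0)|\le e^{-cd}$. Since $\lambda(0)$ is uniform,

$$\mathbb P(\mathcal B)=\mathbb Eh\le\mathbb P(\mathcal F^c)+|\Phi(0)|+q^{-\eta d/2}\le e^{-cd}.\qquad\blacksquare$$

**Lemma IV.3.** *There is an absolute integer $C_1$ such that $C_1d$ independent Gaussian vectors $a_i\in\mathbb R^n$ have the following property with probability at least $1-e^{-d}$. For every $\ell\ge1$, some set $S$ of at most $n+\ell$ indices satisfies*
$$\operatorname{rad}\{z:\langle a_i,z\rangle\le1\text{ for all }i\in S\}\le C\Psi(\ell).$$

*Proof.* By independent repetition, it suffices to obtain failure probability $e^{-cd}$. For bounded $d$ this is immediate, since with positive probability $d$ Gaussian vectors lie near the vertices of a fixed centered regular simplex. Assume that $d$ is large and $\ell\le d$.

Let the rows of $G$ form a good transversal from Lemma IV.2. Put $W=GG^T$, $f_i=G^+e_i$ and $\mathcal K=\{z:Gz\le\mathbf 1\}$, so that $\langle f_i,f_j\rangle=W^+_{ij}$. For $z\in\mathcal K$, the vector $\sigma=\mathbf 1-Gz$ is nonnegative and $\langle\lambda,\sigma\rangle=\langle\lambda,\mathbf 1\rangle\le\sqrt d$. By (3),

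$$z=G^+\mathbf 1-\sum_i\sigma_if_i,\qquad\sum_i\sigma_i\le9d.\tag{9}$$

In particular, $\operatorname{rad}\mathcal K\le10d\max_i\|f_i\|\le Cd^{3/4}$. Let $\varepsilon>0$ be a new small constant. The last bound handles $\ell\le2\varepsilon^{-1}\log d$, so assume that $\ell$ is larger.

We first find a subspace $V$ containing $G^+\mathbf 1$ with

$$\dim V\le\varepsilon\ell+1,\qquad\max_i\operatorname{dist}(f_i,V)\le b:=\frac{C_\varepsilon}{\sqrt{\ell+\sqrt d}}.\tag{10}$$

If $\varepsilon\ell\le C_2\sqrt d$, the span of $G^+\mathbf 1$ works by (3). Otherwise apply Lemma VI.1, with $p=\lceil\varepsilon\ell\rceil$, to each of the $q^d$ transversals, conditionally on its kernel. For $C_2$ large, the total failure probability is at most $Cq^dd^pe^{-cp^2}\le e^{-d}$. For $T=T(W)$ we then have $|T|<p$, and the Woodbury identity gives

$$\min_{\mu\in\mathbb R^T}\Big(\Big\|f_i-\sum_{j\in T}\mu_jf_j\Big\|^2+\frac{\|\mu\|^2}{\kappa p}\Big)=\langle(W+\Delta_T)^{-1}u_i,u_i\rangle\le\frac2{\kappa p}.$$

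So the span of $G^+\mathbf 1$ and $\{f_j:j\in T\}$ satisfies (10).

Put $L=\log(ed/\ell)$ and $r=\lceil\varepsilon\ell/L\rceil\le2\varepsilon\ell/L$. For $R$ to be chosen, let $X=\{z\in\mathcal K:\|z\|=R\}$. We may assume that $X$ is nonempty, since otherwise $\operatorname{rad}\mathcal K\le R$. All but the $r$ largest $\sigma_i$ in (9) are at most $9d/r$. Hence $X$ is covered by the sets $V_I+9dY$ with $|I|=r$, where

$$V_I=V+\operatorname{span}\{f_i:i\in I\},\qquad Y=\Big\{-\sum_i\mu_iP_{V^\perp}f_i:\ 0\le\mu_i\le\frac1r,\ \sum_i\mu_i\le1\Big\}.$$

The width of $Y$ is at most the expected average of the $r$ largest among the $d$ numbers $|\langle\gamma,P_{V^\perp}f_i\rangle|$. Jensen's inequality for $t\mapsto e^{t^2/(4b^2)}$ bounds this by $Cb\sqrt{\log(ed/r)}$. Splitting $z$ into its components in $V_I$ and $V_I^\perp$ shows that $X\cap(V_I+9dY)$ has width at most $R\sqrt{\dim V_I}+9d\,\omega(Y)$. Since $\log(ed/r)\le L\log(e^2/\varepsilon)$, (F1) gives

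$$\omega(X/R)\le C\sqrt{\varepsilon\ell\log(e^2/\varepsilon)}+\frac{C_\varepsilon\,db\sqrt L}{R}\le\frac{\sqrt\ell}{10}.$$

Here we first fix $\varepsilon$ small and then take $R=C\Psi(\ell)>5$ with $C$ large.

Let $\Gamma$ be an independent $(\ell-1)\times n$ Gaussian matrix. The nonnegative unit vectors in $\mathbb R^{\ell-1}$ have width at least $\sqrt\ell/2$, because $\ell$ is large. By (F1) and (F2), with probability at least $1-e^{-c\ell}$, every $z\in X$ has such a vector $y$ with $\langle y,\Gamma z\rangle\ge R\sqrt\ell/5$. Some coordinate of $\Gamma z$ is then at least $R/5>1$. The convex set $\mathcal K\cap\{\Gamma z\le\mathbf 1\}$ contains $0$ and misses $X$, so its radius is at most $R$.

A further $2d$ Gaussian vectors supply $\lceil d/\ell\rceil$ independent choices of $\Gamma$. All of them fail with probability at most $e^{-cd}$. A union bound over $\ell\le d$ finishes the proof. ∎

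For the next two lemmas, let $n$ be large, let $G$ be $k\times n$ Gaussian with $k=n+\ell$, and fix $I\subset[k]$ with $|I|=N$. Write

$$R_I=\operatorname{rad}\{z:Gz\le\mathbf 1_I\},\qquad E=\operatorname{ran}G,\qquad Q=\{w\in E\cap\mathbb R^I:w\le\mathbf 1_I\}.$$

Given $E$, the set $Q$ is fixed, $W=GG^T$ has law $\mathcal W(E,k)$, and

$$R_I^2\ge\sup_{w\in Q}\langle W^{-1}w,w\rangle.\tag{11}$$

**Lemma IV.4.** *There is $c_0>0$ such that, if $n^{2/3}\le\ell\le c_0n$ and $N\ge n/2$, then $R_I\ge c\Psi(\ell)$ with probability at least $1-Ce^{-c\ell^2}$.*

*Proof.* Condition on $E$. Let $V$ be the orthogonal complement of $E\cap\mathbb R^I$ in $\mathbb R^I$, which almost surely has dimension $\ell$. For an independent Gaussian $\gamma\in\mathbb R^k$, linear programming duality gives

$$\sup_{w\in Q}\langle\gamma,w\rangle=\inf\Big\{\sum_iy_i:\ y=\gamma_I+v,\ v\in V,\ y\ge0\Big\}.$$

A finite infimum is attained at a vertex. At a vertex, for some $J\subset I$ of size $\ell$, the vector $v$ is the unique element of $V$ with $v_J=-\gamma_J$.

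Put $b=\frac14\sqrt{\log(N/\ell)}$, which is at least $4$ for small $c_0$. Fix $J$ and condition on $\gamma_J$, thereby fixing $v$. We bound the probability that $y\ge0$ and $\sum_iy_i\le bN/4$.

- Suppose that $v_i\le2b$ for at least $N/4$ indices in $I\setminus J$. Each of them requires $\gamma_i\ge-2b$. Since $\mathbb P(\gamma_i<-2b)\ge e^{-4b^2}$, the probability is at most $\exp(-\frac\ell4(N/\ell)^{3/4})$.
- Otherwise $v_i>2b$ for at least $N/2$ indices in $I\setminus J$. At most $N/4$ indices have $y_i>b$, so at least $N/4$ have $\gamma_i<-b$. The probability is at most $2^Ne^{-b^2N/8}\le e^{-N}$.

There are at most $(eN/\ell)^\ell$ sets $J$, and $\mathbb P(\|\gamma\|>2\sqrt n)\le e^{-cn}$. For small $c_0$, we conclude that

$$\mathbb P\Big(\sup_{w\in Q}\frac{\langle\gamma,w\rangle}{\|\gamma\|}<\frac{b\sqrt n}{16}\Big)\le e^{-\ell}.$$

Let $U\subset E$ be spanned by the eigenvectors for the $\ell$ smallest eigenvalues of $W$ on $E$. It is uniform, so it has the law of $\operatorname{span}(P_E\gamma^{(1)},\dots,P_E\gamma^{(\ell)})$ for independent Gaussian vectors $\gamma^{(j)}$. Thus $\sup_{w\in Q}\|P_Uw\|\ge b\sqrt n/16$ with probability at least $1-e^{-\ell^2}$.

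Complete $G$ to a $k\times k$ Gaussian matrix $\widetilde G$. Since $GG^T\preceq\widetilde G\widetilde G^T$, (F3) with $j=2\ell$ shows that the eigenvalues of $W$ on $U$ are at most $C\ell^2/n$, with probability at least $1-Ce^{-c\ell^2}$. Now (11) gives $R_I\ge cbn/\ell\ge c\Psi(\ell)$. ∎

**Lemma IV.5.** *Let $1\le\ell\le n^{2/3}$, $n/\log n\le N\le n$ and $1\le K\le\log^3n$. With probability at least $1-2e^{-KN}$,*
$$R_I\ge cK^{-3}\,\frac Nn\,\Psi(\ell).$$

*Proof.* Generate $E$ as the kernel of an $\ell\times k$ Gaussian matrix, and then generate $W$ given $E$. Apply Lemma VI.2 to the columns of that matrix indexed by $I$. With $r$ and $A$ as in that lemma, put $m=\ell+\sqrt n\ge r$ and $p=\lfloor N/(2Am)\rfloor$. For large $n$, we have $1\le p\le\sqrt n$ and $N/p\le4Am$.

With probability at least $1-e^{-KN}$, we obtain $w_1,\dots,w_p\in Q$ spanning a $p$-dimensional space $U$, with

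$$\sum_jw_jw_j^T\succeq\frac{N^2}{4A^2r}P_U.$$

Conditionally, $Z=((W^{-1})_U)^{-1}$ has law $\mathcal W(U,\ell+p)$ by (F4). Its trace is chi-squared with $p(\ell+p)$ degrees of freedom. With probability at least $1-e^{-KN}$,
$$\operatorname{tr}Z\le C\big(p(\ell+p)+KN\big)\le CKAmp.$$
By (11) and the inequality $\operatorname{tr}Z^{-1}\ge p^2/\operatorname{tr}Z$,

$$R_I^2\ge\frac{N^2}{4A^2r}\cdot\frac{\operatorname{tr}Z^{-1}}p\ge\frac{cN^2}{KA^3rm}.$$

Finally, $KA^3\le CK^6$ and $\Psi(\ell)\le Cn/\sqrt{rm}$. ∎

*Proof of Theorem IV.1.* For (i), put $\tau=Csd/M$ with $C$ large. If $\tau>1$, the claim follows from $\varrho_\ell\le2$. Otherwise $\mathbb P(t_i\le\tau)\ge\tau/3$. By Chernoff's bound, at least $\lceil s\rceil C_1d$ indices satisfy $t_i\le\tau$, with probability at least $1-e^{-sd}$.

Condition on the $t_i$, and form $\lceil s\rceil$ disjoint groups of $C_1d$ such indices. With probability at least $1-e^{-sd}$, the conclusion of Lemma IV.3 holds in one of the groups. The resulting sets satisfy $\operatorname{rad}\mathcal K_S\le C\tau\Psi(\ell)$, and (2) proves (i).

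For (ii), we first bound the full cell. By rotation invariance, we may take $x$ uniform and independent of the hyperplanes. A cap of Euclidean radius $u\le1$ has normalized measure at most $u^n$. So (1) gives

$$\mathbb P\big(\varrho(x,[M])\le u\big)\le2(eMu/n)^n.$$

For $u=cd/M$, this is at most $e^{-2d}$. This settles the cases where $d$ is bounded or $\ell>c_0n$, since $\Psi(\ell)$ is then bounded. Assume from now on that $n$ is large and $\ell\le c_0n$.

Relabel so that $t_1\le\dots\le t_M$. The $a_i$ remain independent Gaussian vectors, and we extend them to an infinite sequence. Since $\mathbb P(t_i\le u)\le(eMu/i)^i$, we have $t_i\ge ci/M$ for all $n/2\le i\le M$, with probability at least $1-e^{-2d}$. By (2), it suffices to show that

$$\mathcal K'_S=\{z:\langle a_i,z\rangle\le i\,1_{\{i\ge n/2\}}\text{ for all }i\in S\}$$

has radius at least $cn\Psi(\ell)$ whenever $|S|\le n+\ell$.

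With probability at least $1-e^{-2d}$, all $i>n^3$ satisfy $\|a_i\|\le i^{1/3}$. Their constraints then hold throughout the ball of radius $n^2$, and so may be discarded. Adding indices only shrinks $\mathcal K'_S$. We may therefore assume that $S\subset[n^3]$ and $|S|=n+\ell$.

If $\ell\ge n^{2/3}$, apply Lemma IV.4 with $I=\{i\in S:i\ge n/2\}$. It gives $\operatorname{rad}\mathcal K'_S\ge nR_I/2\ge cn\Psi(\ell)$. The failure probabilities, summed over $S$ and $\ell$, total at most $Cn^{6n+1}e^{-cn^{4/3}}\le e^{-2d}$.

If $\ell<n^{2/3}$, list $S$ as $i_1>\dots>i_{n+\ell}$ and define

$$\Lambda(S)=\max_{n/\log n\le N\le n/2}\Big(\frac Nn\Big)^4\frac{i_N}n.$$

In this range $i_N\ge n/2$, so $c\le\Lambda(S)\le n^2$. The *class* of $S$ is the least integer $j\ge1$ with $\Lambda(S)\le e^j$. It satisfies $j\le3\log n$ and $\Lambda(S)\ge ce^j$.

We count the sets of class $j$. By the definition of $\Lambda$ and monotonicity, $i_N\le Ce^jn(n/N)^4$ for all $N\ge N_0:=\lceil n/\log n\rceil$. The first $N_0-1$ entries have at most $e^{3n}$ possibilities. For $N=N_0,2N_0,4N_0,\dots$, the entries in positions $[N,2N)$ have at most $(Ce^j(n/N)^5)^N$ possibilities. Multiplying these bounds gives at most $e^{C_3jn}$ sets.

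For $S$ of class $j$, let $N$ attain $\Lambda(S)$. Apply Lemma IV.5 with $I=\{i_1,\dots,i_N\}$ and $K=(C_3+4)jn/N\le\log^3n$. Except with probability $2e^{-(C_3+4)jn}$,

$$\operatorname{rad}\mathcal K'_S\ge i_NR_I\ge cj^{-3}\Lambda(S)\,n\Psi(\ell)\ge cn\Psi(\ell).$$

Summed over $S$, $j$ and $\ell$, these failure probabilities are at most $e^{-2d}$. The total failure probability in (ii) is at most $5e^{-2d}\le e^{-d}$. ∎

## V. Uniform Results

The parameter $s$ in Theorem IV.1 permits a union bound over the vertices of the tessellation.

**Corollary V.1.** *Let $s\ge1$. With probability at least $1-4e^{-sd}$, every $x\in S^{d-1}$ on none of the hyperplanes satisfies*

$$\varrho_\ell(x)\le C\Big(s+\log\frac{eM}d\Big)\frac dM\,\Psi(\ell)\qquad\text{for all }\ell\ge1.$$

In particular, every cell is confined to radius $O_\varepsilon(d\log(eM/d)/M)$ by at most $(1+\varepsilon)d$ hyperplanes, and to radius $O(d^{7/4}\log(eM/d)/M)$ by $d$ hyperplanes.

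*Proof.* We may assume that $M\ge2d$, since otherwise the bound is trivial. For $J\subset[M]$ of size $n$, let $v$ be either unit vector orthogonal to all $g^{(i)}$, $i\in J$. The other $M-n\ge M/2$ hyperplanes are independent of $v$. Apply Theorem IV.1(i) to them and to $v$, with parameter $s+\log(eM/d)$. There are at most $2(eM/d)^d$ pairs $(J,v)$, so all these applications succeed with probability at least $1-4e^{-sd}$.

Almost surely, the hyperplanes are in general position. The closed cell of $x$ spans a pointed cone, and an extreme ray of that cone contains one of the vectors $v$. For $i\notin J$, the number $\langle g^{(i)},v\rangle$ is nonzero and has the same sign as $\langle g^{(i)},x\rangle$. Every $S\subset[M]\setminus J$ therefore puts $x$ and $v$ in the same cell, and $\varrho(x,S)\le2\varrho(v,S)$. ∎

**Remark 1.** The encoding proposed in [2] stores the selected indices and their signs, and achieves root-exponential accuracy in the number of bits. With $d$ indices, it uses about $\beta=d\log_2(2eM/d)$ bits. Corollary V.1 bounds its error by $Cd^{3/4}(\beta/d)2^{-\beta/d}$, which decays exponentially in $\beta$. Lemma IV.2 is an existence statement, and we do not give a polynomial-time algorithm for finding these indices.

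## VI. Appendix

Let $H\subset\mathbb R^d$ be a subspace of dimension $n$, let $u_i=P_He_i$, and let $3\le p\le n$. For a small absolute constant $\kappa\in(0,1)$, put

$$\Delta_T=\kappa p\sum_{i\in T}u_iu_i^T,\qquad T\subset[d].$$

For a positive definite operator $A$ on $H$, let $T(A)$ maximize $3^{-|T|}\det(A+\Delta_T)$, with ties broken in a fixed order.

**Lemma VI.1.** *(a) For all $i$, we have $\langle(A+\Delta_{T(A)})^{-1}u_i,u_i\rangle\le2/(\kappa p)$.*

*(b) Let $W\sim\mathcal W(H,d)$. With probability at least $1-Cd^pe^{-cp^2}$, every $A\succeq W/5$ satisfies $|T(A)|<p$.*

*Proof.* Write $m=\kappa p$ and $T=T(A)$. For $i\in T$, part (a) follows from $A+\Delta_T\succeq mu_iu_i^T$. For $i\notin T$, adding $i$ multiplies the determinant by $1+m\langle(A+\Delta_T)^{-1}u_i,u_i\rangle$, which is at most $3$ by maximality.

For (b), let $\Theta_{ij}=\langle A^{-1}u_i,u_j\rangle$, so that $\det(A+\Delta_T)=\det A\cdot\det(\mathrm{Id}+m\Theta_T)$. Maximality and Cramer's rule show that the diagonal entries of $(\mathrm{Id}+m\Theta_T)^{-1}$ are at most $1/3$.

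Suppose that $T$ contains a set $J$ of size $p$. The inverse of a principal submatrix is dominated by the corresponding submatrix of the inverse, so $\operatorname{tr}(\mathrm{Id}+m\Theta_J)^{-1}\le p/3$. At least $p/3$ eigenvalues of $\Theta_J$ therefore exceed $1/m$.

For each $J$, fix a $p$-dimensional $U\subset H$ containing $\{u_i:i\in J\}$. The map $P_H$ is a contraction and $A^{-1}\preceq5W^{-1}$. Hence $((W^{-1})_U)^{-1}$ has at least $p/3$ eigenvalues below $5\kappa p$. By (F4), this matrix has law $\mathcal W(U,p+1)$, so it can be coupled to dominate a $\mathcal W(U,p)$ matrix. For small $\kappa$, (F3) with $j=\lceil p/3\rceil$ bounds the probability of this event by $Ce^{-cp^2}$. The event does not involve $A$, and there are at most $d^p$ sets $J$. ∎

**Lemma VI.2.** *Let $n$ be large, $1\le\ell\le n^{2/3}$, $n/\log n\le N\le n$ and $K\ge1$. Put $r=\lceil\ell/\log n\rceil$ and $A=C_4K^{3/2}$, where $C_4$ is a large absolute constant. Let $B$ be $\ell\times N$ Gaussian. With probability at least $1-e^{-KN}$, for each integer $1\le p\le N/(2Ar)$ there are $w_1,\dots,w_p\in\ker B$ such that $w_j\le\mathbf 1$ and the matrix with columns $w_j$ has smallest singular value at least $N/(2A\sqrt r)$.*

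*Proof.* Split $[N]$ into $I_1,I_2$ of sizes $\lceil N/2\rceil,\lfloor N/2\rfloor$. Choose disjoint blocks $T_1,\dots,T_D\subset I_1$ of size $r$, where $D=\lfloor N/(2r)\rfloor\ge n^{1/4}$. Call $B$ *regular* if both of the following hold.

1. For all $\phi\in\mathbb R^\ell$, we have $\|B^T\phi\|_1\ge N\|\phi\|/2$.
2. There are $\mathcal J\subset[D]$ with $|\mathcal J|\ge D/2$ and nonnegative vectors $\sigma_j\in\mathbb R^N$, $j\in\mathcal J$, such that
$$\sigma_j=\frac1r\mathbf 1_{T_j}\text{ on }I_1,\qquad\|B\sigma_j\|\le1,\qquad\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\sigma_j\le\frac{C_5}N\mathbf 1.$$

We first show that $B$ is regular with probability at least $1/2$. Condition 1 has probability $1-o(1)$ by (F1) and (F2), applied with $Y=N^{-1/2}\{\pm1\}^N$.

For condition 2, denote the columns of $B$ by $b_i$. For a unit vector $e$, consider the cone $\mathcal C_e=\{b:\langle b,e\rangle\ge\beta\|b\|\}$, where $\beta=c_2/\sqrt r\le1/2$. This cone contains every $b$ with $\langle b,e\rangle\ge3\beta\sqrt\ell$ and $\|P_{e^\perp}b\|\le2\sqrt\ell$. Its Gaussian measure $\pi_0$ is therefore at least $ce^{-C\beta^2\ell}\ge n^{-1/10}$ for small $c_2$. Its Gaussian barycenter is $\mu e$, with $\mu\ge\beta\,\mathbb E\|b_1\|\ge c\sqrt{\ell/r}$.

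Put $v_j=r^{-1}\sum_{i\in T_j}b_i$, and define $\sigma_j$ on $I_2$ by

$$\sigma_{j,i}=\frac{\|v_j\|}{\mu\pi_0|I_2|}\,1\{b_i\in\mathcal C_{-v_j/\|v_j\|}\}.$$

Given $v_j$, the vector $B\sigma_j$ has mean zero. Summing variances gives $\mathbb E\|B\sigma_j\|^2\le C\ell/(\pi_0N)=o(1)$. Let $\mathcal J$ consist of those $j$ with $\|v_j\|^2\le10\ell/r$ and $\|B\sigma_j\|\le1$. Each $j$ is excluded with probability at most $1/8$, so $|\mathcal J|\ge D/2$ with probability at least $3/4$.

For $i\in I_2$, the number of the $D$ cones containing $b_i$ is binomial with mean $\pi_0D\ge n^{1/10}$. With probability $1-o(1)$, all these numbers are at most $2\pi_0D$. This gives the required bound on the average of the $\sigma_j$ over $I_2$. On $I_1$, that average is at most $2/(Dr)\le8/N$. Thus the regular matrices have measure at least $1/2$.

By (F1), with probability at least $1-e^{-KN}$ we can write $B=B'+\Xi$, where $B'$ is regular and $\|\Xi\|_{\mathrm{HS}}^2\le2KN$. From now on, $\mathcal J$ and $\sigma_j$ are those of $B'$.

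Define the norm $|\phi|_B=\|B^T\phi\|_1/N$. The unit ball of its dual norm $|\cdot|_*$ is $\{By/N:\|y\|_\infty\le1\}$. Let $V$ be spanned by the left singular vectors of $\Xi$ with singular value at most $\sqrt N/4$. Its codimension $\nu$ is at most $32K$, and condition 1 gives $|\phi|_B\ge\|\phi\|/4$ on $V$.

Lift an Auerbach basis of the normed quotient $\mathbb R^\ell/V$ to vectors $\phi_1,\dots,\phi_\nu$ with $|\phi_t|_B=1$. Every $\phi$ with $|\phi|_B\le1$ then has the form $\sum_t\alpha_t\phi_t+\phi'$, where $|\alpha_t|\le1$, $\phi'\in V$ and $\|\phi'\|\le4(\nu+1)$. Hence

$$|B\sigma_j|_*\le\sum_{t\le\nu}\sum_i\sigma_{j,i}|\langle b_i,\phi_t\rangle|+4(\nu+1)\Big(1+\sum_i\sigma_{j,i}\|\Xi e_i\|\Big).$$

The average of the right side over $j\in\mathcal J$ is at most

$$C_5\nu+4(\nu+1)\big(1+C_5\sqrt{2K}\big)\le A/2.$$

So at least $D/4$ indices satisfy $|B\sigma_j|_*\le A$. Since $A\ge8$, we have $p\le D/4$. Choose $p$ of these indices. For each, take $y_j$ with $\|y_j\|_\infty\le1$ and $By_j=(N/A)B\sigma_j$. Then

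$$w_j=y_j-\frac NA\sigma_j$$

lies in $\ker B$ and satisfies $w_j\le\mathbf 1$.

The vectors $r^{-1/2}\mathbf 1_{T_j}$ are orthonormal. The $p\times p$ matrix of their inner products with the $w_j$ equals $-\frac N{A\sqrt r}\mathrm{Id}$ plus a matrix with entries bounded by $\sqrt r$. The latter has operator norm at most $p\sqrt r\le N/(2A\sqrt r)$, which gives the singular value bound. ∎
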